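# Sharp Convergence Rates of Kernel Gradient Descent for Minimum Error Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum error entropy principle fits a regression function by minimizing a non-convex pairwise risk that depends on a bandwidth $h$. We study its implementation by kernel gradient descent, with or without regularization, when the target need not lie in the reproducing kernel Hilbert space. Let $m$ be the sample size, $\beta$ the approximation exponent and $s$ the capacity exponent. For the Gaussian window and $h$ above a constant, we prove that the best worst-case error of these algorithms at confidence $1-1/m$ has exactly the order

$$m^{-\frac{\beta}{\beta+s}}+\Big(\frac{\log m}{m}\Big)^{\beta}+h^{-4}+h^{-\frac{2\beta}{1-\beta}}.$$

In particular, the capacity independent rate $m^{-\beta/3}$ of Hu, Wu and Zhou improves to the minimax rate $m^{-\beta/(\beta+1)}$, and we identify the smallest order of bandwidth that gives this rate. The last term is caused by non-convexity and occurs even for noiseless data. The upper bounds extend to general windows, and a truncated output is minimax optimal for all $\beta$ and $s$.

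## 1 Introduction

Information theoretic learning measures the quality of a predictor by entropies and divergences [13]. Its main tool for regression is the minimum error entropy (MEE) principle. Consider the model

$$Y=f^*(X)+\epsilon,\qquad \mathbf E(\epsilon|X)=0.$$

If the error $E=Y-f(X)$ of a predictor $f$ has density $p_E$, its quadratic Rényi entropy is $-\log\mathbf E[p_E(E)]$. MEE minimizes an estimate of this quantity built from a Parzen window of bandwidth $h$. Pairs of errors that differ by much more than $h$ have little influence on the estimate. This makes the method resistant to outliers, and it also makes the objective non-convex. As $h$ grows, the method approaches pairwise least squares and loses this resistance [7]. It is therefore important to know both the convergence rate and the smallest bandwidth that permits it.

Hu, Wu and Zhou [9] analyzed two gradient descent algorithms for MEE in a reproducing kernel Hilbert space $\mathcal H_K$. For an approximation error with exponent $\beta\in(0,1]$, they proved the rate $m^{-\beta/3}$ with regularization. With early stopping and a covering number exponent $q$, they proved the rate $m^{-\beta/((1+\beta)(1+q))}$. They left open the problem of finding sharper rates when $f^*\notin\mathcal H_K$, under assumptions on $K$ itself.

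In this paper we solve that problem for the same algorithms and under the same assumptions, and we prove matching lower bounds in both $m$ and $h$. The upper bounds rest on a deterministic comparison between the iterates and a pairwise ridge estimator. The lower bounds reveal an obstruction that does not involve noise. While gradient descent fits the bulk of the data, it can push a small group of correctly labeled observations out of the window, after which it treats them as outliers. For $\beta<2/3$, this effect determines how large the bandwidth must be.

Section 2 states the results and compares them with earlier work. Section 3 proves the upper bound for the two algorithms, Section 4 treats the truncated output, and Section 5 proves the lower bounds.

## 2 Algorithms and main results

### 2.1 Kernel gradient descent and its rates

Let $\mathcal X\subset\mathbb R^n$ be compact and let $K$ be a Mercer kernel on $\mathcal X$ with $K(x,x)\le1$. Write $K_x=K(x,\cdot)$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge4$, is drawn independently from a distribution $\rho$ on $\mathcal X\times[-1,1]$ with regression function $f^*$. The empirical MEE risk is

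$$\mathcal R_{\mathbf z}(f)=-\frac{h^2}{m^2}\sum_{i,j=1}^mG\Big(\frac{[(y_i-f(x_i))-(y_j-f(x_j))]^2}{2h^2}\Big).$$

The windowing function $G$ is differentiable on $[0,\infty)$ and satisfies, for some $p,c_p>0$,

$$|G'(u)+1|\le c_pu^p,\qquad u\ge0.\tag{1}$$

We call $G$ *regular* if it is convex, or twice continuously differentiable, on some interval $[0,u_0]$ with $u_0>0$. The Gaussian window $G(u)=e^{-u}$ is regular and has $p=1$.

Starting from $f_1=0$, the algorithm is

$$f_{t+1}=f_t-\eta_t\big(\nabla\mathcal R_{\mathbf z}(f_t)+\lambda f_t\big),\qquad \lambda\ge0,\quad 0<\eta_t\le\frac1{2+\lambda}.\tag{2}$$

The cases $\lambda>0$ and $\lambda=0$ contain the two algorithms of [9]. All parameters, including the number $T$ of steps, are deterministic. Our bounds depend on $\lambda$, $T$ and the step sizes only through

$$\nu=\lambda+\frac1{S_T},\qquad\text{where } S_t=\sum_{k=1}^t\eta_k.$$

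Since $\mathcal R_{\mathbf z}$ does not see additive constants, we measure the error by $\mathbf{var}[f-f^*]$, the variance of $f(X)-f^*(X)$. As in [9], we assume that for some $\mathcal D_0\ge1$ and $0<\beta\le1$,

$$\mathcal D(\alpha):=\min_{f\in\mathcal H_K}\big\{2\,\mathbf{var}[f-f^*]+\alpha\|f\|_K^2\big\}\le\mathcal D_0\alpha^\beta,\qquad\alpha>0.\tag{3}$$

Let $L_K=\mathbf E[K_X\otimes K_X]$. We describe capacity by an exponent $0<s\le1$ such that

$$\mathcal N(\alpha):=\operatorname{Tr}\big(L_K(L_K+\alpha I)^{-1}\big)\le c_s\alpha^{-s},\qquad\alpha>0.\tag{4}$$

Condition (4) always holds with $s=c_s=1$, so it is not an additional restriction.

It also follows, with $s=q/2$, from the assumption in [9] that the uniform $\varepsilon$-covering number of the unit ball of $\mathcal H_K$ has logarithm at most $c_q\varepsilon^{-q}$, where $q<2$. Indeed, let $\sigma_k$ be the $k$th eigenvalue of $L_K$. The unit ball contains a $k$-dimensional $L^2_{\rho_{\mathcal X}}$ ball of radius $\sqrt{\sigma_k}$. Comparing volumes gives $k\log2\le c_q(\sqrt{\sigma_k}/2)^{-q}$. Thus $\sigma_k=O(k^{-2/q})$, which implies (4).

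Define the bandwidth exponent

$$\kappa=\max\Big\{\frac\beta{4p},\frac{1-\beta}2\Big\}+\begin{cases}0,&G\text{ regular},\\ \frac1{4p},&\text{otherwise.}\end{cases}$$

In Theorems 1 and 2 and their proofs, $h_0$ and $C$ denote constants depending only on $G,\mathcal D_0,s,c_s$.

**Theorem 1.** *Assume (1), (3) and (4), and let $0<\delta<1$. If*

$$\max\Big\{m^{-\frac1{\beta+s}},\frac{\log(m/\delta)}m\Big\}\le\nu\le1\qquad\text{and}\qquad h\ge h_0\nu^{-\kappa},\tag{5}$$

*then with confidence at least $1-\delta$,*

$$\mathbf{var}[f_{T+1}-f^*]\le C\nu^\beta.$$

*For the smallest $\nu$ allowed by (5), this gives*

$$\mathbf{var}[f_{T+1}-f^*]\le C\Big\{m^{-\frac\beta{\beta+s}}+\Big(\frac{\log(m/\delta)}m\Big)^\beta+\Big(\frac{h_0}h\Big)^{\beta/\kappa}\Big\}.$$

When $\beta+s>1$, we may take $\nu\asymp m^{-1/(\beta+s)}$ for large $m$ and obtain the rate $m^{-\beta/(\beta+s)}$ with no logarithmic factor. For $\eta_t=\eta t^{-\theta}$ with $0\le\theta<1$, there are two natural ways to do so. One is $\lambda\asymp\nu$ with any $T\gtrsim\nu^{-1/(1-\theta)}$. The other is $\lambda=0$ with $T\asymp\nu^{-1/(1-\theta)}$. Taking $s=1$ gives the rate $m^{-\beta/(\beta+1)}$ for every kernel and every $\beta$.

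Truncating the output removes the restriction $\beta+s>1$. Let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$, and put $b_{\mathbf z}=\frac1m\sum_i(y_i-f_{T+1}(x_i))$.

**Theorem 2.** *Assume (1), (3) and (4), and let $0<\delta<1$. If $m^{-1/(\beta+s)}\le\nu\le1$ and $h\ge h_0\delta^{-1/2}\nu^{-\kappa}$, then with confidence at least $1-\delta$,*

$$\|\pi(f_{T+1}+b_{\mathbf z})-f^*\|^2_{L^2_{\rho_{\mathcal X}}}\le\frac{C\nu^\beta}\delta.$$

*In particular, the rate $m^{-\beta/(\beta+s)}$ is attained for all $\beta,s\in(0,1]$.*

For the lower bounds, fix $\beta,s\in(0,1]$, $\mathcal D_0\ge8$ and $c_s\ge3$. Let $\mathcal P$ be the class of all problems $(\mathcal X,K,\rho)$ as above that satisfy (3) and (4). When $\beta=1$, the expression $h^{-2\beta/(1-\beta)}$ is read as zero.

**Theorem 3.** *There are constants $c>0$ and $m_0$, depending only on $\beta$, such that the following hold for $m\ge m_0$.*

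*(i) For every estimator $\hat f$, there is a problem in $\mathcal P$ on which $\mathbf{var}[\hat f-f^*]\ge cm^{-\beta/(\beta+s)}$ with probability at least $1/4$.*

*(ii) Let $G(u)=e^{-u}$, $h\ge3$ and $e^{-m}\le\delta\le1/5$. For every choice of $\lambda$, $T$ and step sizes in (2), there is a problem in $\mathcal P$ on which, with probability greater than $\delta$,*

$$\mathbf{var}[f_{T+1}-f^*]\ge c\Big\{m^{-\frac\beta{\beta+s}}+\Big(\frac{\log(1/\delta)}m\Big)^\beta+h^{-4}+h^{-\frac{2\beta}{1-\beta}}\Big\}.$$

Let $\varepsilon^*(m,h)$ be the infimum of all $\varepsilon$ for which some choice of $\lambda$, $T$ and step sizes guarantees $\Pr\{\mathbf{var}[f_{T+1}-f^*]>\varepsilon\}\le1/m$ throughout $\mathcal P$. Taking $\delta=1/m$ in Theorems 1 and 3 determines its order.

**Corollary 4.** *For the Gaussian window, uniformly over all $m$ and $h$ larger than a constant,*

$$\varepsilon^*(m,h)\asymp m^{-\frac{\beta}{\beta+s}}+\Big(\frac{\log m}{m}\Big)^{\beta}+h^{-4}+h^{-\frac{2\beta}{1-\beta}}.$$

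*In this range, when $\beta+s>1$, algorithm (2) can attain the minimax rate if and only if*

$$h\gtrsim\begin{cases}m^{\frac{1-\beta}{2(\beta+s)}},&\beta\le2/3,\\[2pt] m^{\frac\beta{4(\beta+s)}},&\beta\ge2/3.\end{cases}$$

### 2.2 Comparisons with earlier work and discussion

Theorem 1 improves both rates of [9] for every $\beta$ and $q$, with no further hypothesis. For the Gaussian window, [9, Theorem 1] gives $m^{-\beta/3}$ when $h\ge m^{(8+\beta)/12}$. We obtain $m^{-\beta/(\beta+1)}$ with a bandwidth of smaller order than $m^{1/2}$. For example, at $\beta=2/3$ the rate improves from $m^{-2/9}$ to $m^{-2/5}$, while the required bandwidth falls from $m^{13/18}$ to $m^{1/10}$. Neither of the new exponents can be improved.

Minimax rates for kernel MEE were known in other settings. Hu, Wu and Zhou [8] proved them for gradient descent when the pairwise target lies in the space of a pairwise kernel. Wang and Hu [19] studied a semi-supervised version of gradient descent. Guo, Hu and Wu [4] proved minimax rates for a regularization scheme and used unlabeled data to treat targets of low regularity. Our results use only the labeled sample and cover every $\beta\in(0,1]$.

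For pointwise robust losses, gradient descent was studied in [5] and recently by Meng, Mao and Guo [12]. The latter obtain optimal rates for a source exponent $r>1/2$ when the scale parameter is at least $m^{(p+1+r)/(2p(2r+s))}$. At the boundary $r=1/2$, which corresponds to $\beta=1$, and for $p=1$, this scale is $m^{5/(4(1+s))}$. The threshold for MEE in Corollary 4 is $m^{1/(4(1+s))}$.

The dependence on $m$ in our bounds is familiar from least squares [2, 11, 17], as is the use of truncation [17]. Gradient descent with convex losses is treated in [10] and by Schölpple, Liu and Steinwart [15]. From these works we take the idea of controlling the iterates through their distance to a comparison function. Treating the MEE gradient as a perturbed least squares gradient follows [9]. It is also known that MEE can be biased under heteroskedastic noise [3]. The main new points are the sharp control of the perturbation in Proposition 7 and the noiseless lower bound in Proposition 15. To our knowledge, the term $h^{-2\beta/(1-\beta)}$ and the resulting transition at $\beta=2/3$ have not appeared before.

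Theorem 3(ii) is a worst-case statement for the Gaussian window and deterministic parameters. Its examples may depend on $m$, $h$, $\delta$ and $\nu$. The examples for its last three terms all use the linear kernel on $\mathbb R^3$, so decreasing the capacity exponent cannot remove those terms. We do not claim that the bandwidth in Theorem 2 is necessary for the truncated output.

## 3 Convergence of gradient descent with or without regularization

We first introduce notation and establish the estimates needed for Theorem 1.

Equip the $m\times m$ arrays with the inner product $\langle a,b\rangle_m=m^{-2}\sum_{i,j}a_{ij}b_{ij}$. For a function $f$ on $\mathcal X$, set

$$Jf=(f(x_i)-f(x_j))_{i,j},\qquad\|f\|_{\mathbf x}=\|Jf\|_m.$$

Then $\|f\|_{\mathbf x}^2$ is twice the empirical variance of $f$. Hence $\|J\|^2\le2$ on $\mathcal H_K$, and we write $J^*$ for the adjoint of this restriction. Put

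$$\mathbf y=(y_i-y_j)_{i,j},\qquad\epsilon_i=y_i-f^*(x_i),\qquad\boldsymbol\epsilon=(\epsilon_i-\epsilon_j)_{i,j}.$$

Let $\ell(u)=-h^2G(u^2/2h^2)$ and $\psi=\ell'$. Applying $\psi$ entrywise, we have

$$\nabla\mathcal R_{\mathbf z}(f)=-J^*\big(\mathbf y-Jf+E(f)\big),\qquad E(f):=\psi(\mathbf y-Jf)-(\mathbf y-Jf).\tag{6}$$

Our comparison function is the pairwise ridge estimator $g=(J^*J+\nu I)^{-1}J^*\mathbf y$. It satisfies

$$J^*(\mathbf y-Jg)=\nu g.\tag{7}$$

**Lemma 5.** *For $0\le\alpha\le2+\lambda$, let $\tau_t(\alpha)=\sum_{k=1}^t\eta_k\prod_{j=k+1}^t(1-\eta_j\alpha)$. This sequence is nondecreasing in $t$, is at most $S_t$, and satisfies*

$$\frac1{\alpha+1/S_t}\le\tau_t(\alpha)\le\frac2{\alpha+1/S_t}.$$

*Proof.* The case $\alpha=0$ is clear. For $\alpha>0$, telescoping gives $\alpha\tau_t(\alpha)=1-\prod_{j\le t}(1-\eta_j\alpha)$. The product is nonincreasing in $t$ and lies between $0$ and $e^{-\alpha S_t}\le(1+\alpha S_t)^{-1}$. This gives monotonicity and the lower bound. The upper bound follows from $\tau_t(\alpha)\le\min\{S_t,1/\alpha\}$. □

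**Lemma 6.** *If $B\ge1$ and $\|f\|_K\le B$, then*

$$\|E(f)\|_m\le8^{2p+1}c_ph^{-2p}\big(1+B^{2p}\|f-f^*\|_{\mathbf x}\big).$$

*Proof.* By (1), $|\psi(\xi)-\xi|\le c_ph^{-2p}|\xi|^{2p+1}$. An entry of $\mathbf y-Jf$ has the form $\xi=\epsilon_i-\epsilon_j-\Delta$, where $\Delta$ is the corresponding entry of $J(f-f^*)$. Since $|\epsilon_i-\epsilon_j|\le4$ and $|\Delta|\le4B$,

$$|\xi|^{2p+1}\le8^{2p+1}+(2|\Delta|)^{2p+1}\le8^{2p+1}(1+B^{2p}|\Delta|).$$

Taking norms proves the claim. □

The next result is deterministic. It shows that the last iterate inherits the accuracy of $g$.

**Proposition 7.** *There is a constant $h_1$, depending only on $G$, with the following property. Suppose that $\nu\le1$, $A\ge1$,*

$$\|g-f^*\|_{\mathbf x}^2+\nu\|g\|_K^2\le Q:=A\nu^\beta,\qquad h\ge h_1\sqrt A\,\nu^{-\kappa}.$$

*Then $\nu\|f_{T+1}\|_K^2\le16Q$ and $\|f_{T+1}-f^*\|_{\mathbf x}^2\le121Q$.*

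*Proof.* Put $R=\sqrt{Q/\nu}$, so that $R\ge1$ and $\|g\|_K\le R$. Let $\gamma=1/16$ if $G$ is regular and $\gamma=\nu/16$ otherwise. The definition of $\kappa$ gives

$$h^{-2p}\le4h_1^{-2p}\sqrt\gamma\,\min\{\sqrt Q,R^{-2p}\}.$$

We also have $\|f-f^*\|_{\mathbf x}\le\sqrt Q+\|f-g\|_{\mathbf x}$. For sufficiently large $h_1$, Lemma 6 therefore yields

$$\|E(f)\|_m^2\le\gamma\big(Q+\|f-g\|_{\mathbf x}^2\big)\qquad\text{whenever }\|f\|_K\le4R.\tag{8}$$

*Step 1: the path is bounded.* Write $u_t=f_t-g$, $E_t=E(f_t)$ and $a_t=1-\eta_t\lambda$. By (6) and (7),

$$u_{t+1}=v_t+\frac{\eta_t}{S_T}g,\qquad v_t:=a_tu_t-\eta_tJ^*(Ju_t-E_t).$$

Since $\eta_t\|J\|^2\le2\eta_t\le a_t\le1$,

$$\begin{aligned}\|v_t\|_K^2\le\frac{\|v_t\|_K^2}{a_t}&\le a_t\|u_t\|_K^2-2\eta_t\langle Ju_t,Ju_t-E_t\rangle_m+\eta_t\|Ju_t-E_t\|_m^2\\&=a_t\|u_t\|_K^2-\eta_t\|u_t\|_{\mathbf x}^2+\eta_t\|E_t\|_m^2.\end{aligned}$$

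Moreover, $\|u_{t+1}\|_K^2\le\|v_t\|_K^2+2\langle u_{t+1},u_{t+1}-v_t\rangle_K$. Thus, if $\|f_t\|_K\le4R$, then (8) gives

$$\|u_{t+1}\|_K^2+(1-\gamma)\eta_t\|u_t\|_{\mathbf x}^2\le a_t\|u_t\|_K^2+\eta_t\Big(\gamma Q+\frac{2R\|u_{t+1}\|_K}{S_T}\Big).\tag{9}$$

We claim that $\|u_t\|_K\le3R$, and hence $\|f_t\|_K\le4R$, for all $t\le T+1$. Initially $\|u_1\|_K\le R$. Suppose the claim holds up to some $t\le T$, and let $U=\max_{k\le t+1}\|u_k\|_K$. Lemma 5 gives $\tau_k(\lambda)\le\min\{S_T,2/\nu\}$ for $k\le T$. Iterating (9), we find

$$U^2\le(1+2\gamma)R^2+2RU.$$

This implies $U\le3R$ and proves the claim.

Now put $\omega_t=\eta_t\prod_{j=t+1}^Ta_j$ and $\tau=\sum_{t\le T}\omega_t=\tau_T(\lambda)$, so that $1/\nu\le\tau\le2/\nu$. Iterating (9) up to $T$ gives

$$\sum_{t=1}^T\omega_t\|u_t\|_{\mathbf x}^2\le\frac{7+2\gamma}{1-\gamma}R^2\le\frac{8Q}\nu\le8Q\tau.\tag{10}$$

To pass from this average to the last iterate, define

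$$F(f)=\frac12\|f-g\|_{\mathbf x}^2-\nu\langle g,f-g\rangle_K+\frac\lambda2\|f\|_K^2.$$

The bounds on the path and $\lambda\le\nu$ imply

$$\tfrac12\|u_t\|_{\mathbf x}^2-3Q\le F(f_t)\le\tfrac12\|u_t\|_{\mathbf x}^2+11Q,\qquad t\le T+1.\tag{11}$$

*Step 2: regular windows.* Every entry of $\mathbf y-Jf_t$ is at most $10R\le10h/h_1$ in absolute value. For large $h_1$ and all $u,v$ in this range,

$$\ell(v)\le\ell(u)+\psi(u)(v-u)+(v-u)^2.$$

If $G$ is convex near zero, this follows from its tangent inequality and $-G'\le1$. If $G$ is $C^2$ near zero, it follows from $\ell''(u)=-G'(z)-2zG''(z)\le2$, where $z=u^2/2h^2$. Since $\eta_t(2+\lambda/2)\le1$, the objective $\Phi(f)=\mathcal R_{\mathbf z}(f)+\frac\lambda2\|f\|_K^2$ is nonincreasing along the path.

Integrate (6) along the segment from $g$ to $f_t$. By (7) and (8),

$$|\Phi(f_t)-\mathcal R_{\mathbf z}(g)-F(f_t)|=\Big|\int_0^1\langle E(g+\theta u_t),Ju_t\rangle_m\,d\theta\Big|\le\frac14\big(Q+\|u_t\|_{\mathbf x}^2\big).$$

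By (10), some $t\le T$ satisfies $\|u_t\|_{\mathbf x}^2\le8Q$. For this $t$, (11) gives

$$\tfrac14\|u_{T+1}\|_{\mathbf x}^2-4Q\le\Phi(f_{T+1})-\mathcal R_{\mathbf z}(g)\le\Phi(f_t)-\mathcal R_{\mathbf z}(g)\le18Q.$$

Thus $\|u_{T+1}\|_{\mathbf x}^2\le88Q$.

*Step 3: other windows.* We have $f_{k+1}=f_k-\eta_k(\nabla F(f_k)-J^*E_k)$, and the Hessian of $F$ has norm at most $2+\lambda\le1/\eta_k$. Hence

$$F(f_{k+1})\le F(f_k)-\frac{\eta_k}2\|\nabla F(f_k)\|_K^2+\frac{\eta_k}2\|J^*E_k\|_K^2\le F(f_k)+\eta_k\|E_k\|_m^2.$$

Sum over $t\le k\le T$, and then average over $t$ with weights $\omega_t/\tau$. Note that $\eta_k\sum_{t\le k}\omega_t=\tau_k(\lambda)\omega_k\le\tau\omega_k$. Using (8), (10), (11) and $\gamma=\nu/16$, we obtain

$$F(f_{T+1})\le15Q+\gamma\sum_{k=1}^T\omega_k\big(Q+\|u_k\|_{\mathbf x}^2\big)\le15Q+\frac{10\gamma Q}\nu\le16Q.$$

By (11), $\|u_{T+1}\|_{\mathbf x}^2\le38Q$.

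In both cases $\|f_{T+1}-f^*\|_{\mathbf x}\le(\sqrt{88}+1)\sqrt Q\le11\sqrt Q$. □

We next estimate the error of $g$. Let $f^\circ$ attain the minimum in $\mathcal D(\nu)$, and set

$$V_1=\|f^\circ-f^*\|_{\mathbf x}^2+\nu\|f^\circ\|_K^2,\qquad V_2=\big\langle J^*\boldsymbol\epsilon,(J^*J+\nu I)^{-1}J^*\boldsymbol\epsilon\big\rangle_K.$$

Splitting $\mathbf y=Jf^*+\boldsymbol\epsilon$ gives $g=g_1+g_2$. Here $g_1$ minimizes $\|f-f^*\|_{\mathbf x}^2+\nu\|f\|_K^2$, and $\|g_2\|_{\mathbf x}^2+\nu\|g_2\|_K^2=V_2$. Therefore

$$\|g-f^*\|_{\mathbf x}^2+\nu\|g\|_K^2\le2(V_1+V_2).\tag{12}$$

We also record a consequence of (4):

$$\Lambda:=\log\det(I+L_K/\nu)=\int_\nu^\infty\mathcal N(\alpha)\frac{d\alpha}\alpha\le\frac{c_s}s\nu^{-s}.\tag{13}$$

**Lemma 8.** *Let $m^{-1/(\beta+s)}\le\nu\le1$. There is $C_1\ge1$, depending only on $\mathcal D_0,s,c_s$, such that with confidence at least $1-\delta$,*

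$$2(V_1+V_2)\le C_1\min\Big\{1+\frac{\log(2/\delta)}{m\nu},\frac1\delta\Big\}\nu^\beta.$$

*Proof.* Put $\Delta=f^\circ-f^*$ and $Z_i=(\Delta(x_i)-\mathbf E\Delta)^2$. Then $\|\Delta\|_{\mathbf x}^2\le\frac2m\sum_iZ_i$, so $\mathbf EV_1\le\mathcal D(\nu)$. By (3), $0\le Z_i\le B:=16\mathcal D_0\nu^{\beta-1}$. Hence $\mathbf Ee^{Z_i/B}\le e^{2\mathbf EZ_i/B}$. Markov's inequality, applied to $V_1$ and to $\exp(\sum_iZ_i/B)$, shows that each of the bounds

$$V_1\le\frac{2\mathcal D(\nu)}\delta,\qquad V_1\le2\mathcal D(\nu)+\frac{2B\log(2/\delta)}m$$

holds with confidence at least $1-\delta/2$. We use the smaller one.

For $V_2$ we use Gaussian linearization, as in [6]. Let $\bar K=\frac1m\sum_iK_{x_i}$, and let $\Gamma$ be the Gram matrix of the vectors $\sqrt{2/m}\,(K_{x_i}-\bar K)$. We have

$$J^*J=\frac2m\sum_i(K_{x_i}-\bar K)\otimes(K_{x_i}-\bar K),\qquad J^*\boldsymbol\epsilon=\frac2m\sum_i\epsilon_i(K_{x_i}-\bar K).$$

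It follows that $V_2=\frac2m\epsilon^\top H\epsilon$, where $\epsilon=(\epsilon_i)_i$ and $H=\Gamma(\Gamma+\nu I)^{-1}$.

Given the inputs $\mathbf x$, the $\epsilon_i$ are independent and centered, and each lies in an interval of length 2. Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^m$. Hoeffding's lemma gives

$$\mathbf E[e^{mV_2/4}|\mathbf x]=\mathbf E[e^{\zeta^\top H^{1/2}\epsilon}|\mathbf x]\le\mathbf E_\zeta e^{\zeta^\top H\zeta/2}=\det(I+J^*J/\nu)^{1/2}.$$

Now $J^*J\preceq\frac2m\sum_iK_{x_i}\otimes K_{x_i}$. Put $D_k=\mathbf E\det(K(X_i,X_j))_{i,j\le k}\ge0$ for independent copies $X_i$ of $X$, with $D_0=1$. Expansion in principal minors and Fredholm's series give

$$\mathbf E\det(I+J^*J/\nu)\le\sum_{k=0}^m\binom mk\Big(\frac2{m\nu}\Big)^kD_k\le\sum_{k\ge0}\frac{(2/\nu)^k}{k!}D_k=\det(I+2L_K/\nu)\le e^{2\Lambda}.$$

Thus $\mathbf Ee^{mV_2/4}\le e^\Lambda$, and $V_2\le4(\Lambda+\log(2/\delta))/m$ with confidence at least $1-\delta/2$. The lemma follows from (13), $1/m\le\nu^{-s}/m\le\nu^\beta$ and $\nu^{\beta-1}\ge1$. □

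**Lemma 9.** *There is an absolute constant $C_2$ such that, with confidence at least $1-\delta$, all $f\in\mathcal H_K$ satisfy*

$$\mathbf{var}[f]\le\|f\|_{\mathbf x}^2+\frac{C_2\log(m/\delta)}m\|f\|_K^2.$$

*Proof.* We use the following form of [14, Lemma 3.6]. Let $\Sigma$ and $\hat\Sigma$ be the population and empirical second moment operators of $m\ge4$ independent, identically distributed vectors in the unit ball of a separable Hilbert space. With probability at least $1-\delta$,

$$\Sigma\preceq2(\hat\Sigma+\alpha I),\qquad\alpha=\frac{c_0\log(m/\delta)}m,$$

where $c_0$ is an absolute constant. The case $\alpha>\|\Sigma\|$, which is excluded there, is trivial.

Apply this to the vectors $(K_{x_i},1)/\sqrt2$ in $\mathcal H_K\oplus\mathbb R$. Test it on $(f,b)$ with $b=-\frac1m\sum_if(x_i)$. Since $|b|\le\|f\|_K$, we get $\mathbf{var}[f]\le\mathbf E(f+b)^2\le\|f\|_{\mathbf x}^2+8\alpha\|f\|_K^2$. □

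*Proof of Theorem 1.* Apply Lemmas 8 and 9 with $\delta/2$. By (5), $\log(4/\delta)\le m\nu$ and $\log(2m/\delta)\le2m\nu$. In view of (12), Proposition 7 applies with $A=2C_1$ once $h_0\ge h_1\sqrt{2C_1}$. Together with $V_1\le C_1\nu^\beta$, it gives

$$\|f_{T+1}-f^\circ\|_{\mathbf x}^2+\nu\|f_{T+1}-f^\circ\|_K^2\le C\nu^\beta.$$

Lemma 9 now bounds $\mathbf{var}[f_{T+1}-f^\circ]$ by a constant multiple of $\nu^\beta$. Finally,

$$\mathbf{var}[f_{T+1}-f^*]\le2\,\mathbf{var}[f_{T+1}-f^\circ]+\mathcal D(\nu),$$

and (3) completes the proof. □

## 4 Convergence of the truncated output

Lemma 9 is too weak when $\nu$ is much smaller than $(\log m)/m$. For truncated functions we replace it by a PAC-Bayesian bound with Gaussian perturbations, a technique used for example in [1, 16]. Write $P$ and $\hat P$ for the population and empirical means over the inputs, and let $\tilde K=K+1$.

**Lemma 10.** *Let $0<\nu\le1$. With confidence at least $1-\delta$, all $f\in\mathcal H_{\tilde K}$ satisfy*

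$$P(\pi(f)-f^*)^2\le8\hat P(f-f^*)^2+8\nu\|f\|_{\tilde K}^2+\frac{C\nu^{-s}}{m\delta}.$$

*Proof.* Choose an orthonormal basis $(\varphi_k)$ of $\mathcal H_{\tilde K}$ consisting of eigenvectors of $L_{\tilde K}$, with eigenvalues $\tilde\sigma_k=P\varphi_k^2$. As an operator on $L^2_{\rho_{\mathcal X}}$, $L_{\tilde K}$ is $L_K$ plus a rank-one projection. By (13),

$$\tilde\Lambda:=\sum_k\log(1+\tilde\sigma_k/\nu)\le\Lambda+\log(1+1/\nu)\le C\nu^{-s}.$$

Consider random functions $F_\vartheta=\sum_k\vartheta_k\varphi_k$ with independent coefficients. Under the prior $\Pi_*$, let $\vartheta_k\sim N(0,\frac1{m\nu})$. For $f=\sum_k\theta_k\varphi_k$, let $\Pi_f$ be the law under which $\vartheta_k\sim N(\theta_k,\frac1{m(\nu+\tilde\sigma_k)})$. For every $x$ the series converges almost surely under each of these laws, because $\sum_k\varphi_k(x)^2\le2$. We set it to zero where it diverges. The formula for the Kullback–Leibler divergence of Gaussians gives

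$$\mathrm{KL}(\Pi_f\|\Pi_*)\le\tfrac12\big(\tilde\Lambda+m\nu\|f\|_{\tilde K}^2\big).$$

Under $\Pi_f$, the value $F_\vartheta(x)$ has mean $f(x)$ and variance

$$v(x)=\frac1m\sum_k\frac{\varphi_k(x)^2}{\nu+\tilde\sigma_k}.$$

This function does not depend on $f$, and $Pv\le\tilde\Lambda/m$. Hence $\hat Pv\le2\tilde\Lambda/(m\delta)$ with confidence at least $1-\delta/2$.

Let $\chi(u)=\min\{u^2,4\}$ and $Z_\vartheta=\chi(F_\vartheta-f^*)$. Since $e^{-u}\le1-u/2$ on $[0,1]$, every fixed $\vartheta$ satisfies

$$\mathbf E\exp\big\{m(PZ_\vartheta-2\hat PZ_\vartheta)/8\big\}\le1.$$

Integrate over $\Pi_*$, apply Markov's inequality, and use the change of measure inequality $\int\phi\,d\Pi\le\mathrm{KL}(\Pi\|\Pi_*)+\log\int e^\phi d\Pi_*$. With confidence at least $1-\delta/2$, simultaneously for all $f$,

$$\int PZ_\vartheta\,d\Pi_f\le2\int\hat PZ_\vartheta\,d\Pi_f+4\nu\|f\|_{\tilde K}^2+\frac{4\tilde\Lambda+8\log(2/\delta)}m.$$

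Finally, $(\pi(f)-f^*)^2\le\chi(f-f^*)$ and $\chi(a+b)\le2\chi(a)+2b^2$. Therefore

$$P(\pi(f)-f^*)^2\le2\int PZ_\vartheta\,d\Pi_f+2Pv,\qquad\int\hat PZ_\vartheta\,d\Pi_f\le2\hat P(f-f^*)^2+2\hat Pv.$$

Combining these inequalities proves the lemma. □

*Proof of Theorem 2.* Let $\bar\epsilon=\frac1m\sum_i\epsilon_i$. With confidence at least $1-\delta$, Lemmas 8 and 10 hold with $\delta/3$, and $\bar\epsilon^2\le3/(m\delta)$. If $h_0\ge h_1\sqrt{3C_1}$, Proposition 7 applies with $Q=3C_1\nu^\beta/\delta$. For $f=f_{T+1}+b_{\mathbf z}$, it gives

$$\hat P(f-f^*)^2=\tfrac12\|f_{T+1}-f^*\|_{\mathbf x}^2+\bar\epsilon^2\le CQ.$$

Since $|b_{\mathbf z}|\le1+\|f_{T+1}\|_K$, we also have $\nu\|f\|_{\tilde K}^2\le\nu(\|f_{T+1}\|_K^2+b_{\mathbf z}^2)\le CQ$. Insert these bounds in Lemma 10 and use $\nu^{-s}/m\le\nu^\beta$. □

## 5 Lower bounds

All examples in this section use the linear kernel $K(x,x')=x\cdot x'$ on a Euclidean unit ball, with coordinate vectors $\mathbf e_k$. Except in Lemma 12, the dimension is three. In that case (4) holds because $\mathcal N(\alpha)\le\min\{3,1/\alpha\}\le3\alpha^{-s}$. Condition (3) is checked by the next lemma.

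**Lemma 11.** *Suppose that $f^*$ is almost surely a sum of at most two functions $f\in\mathcal H_K$. Suppose that each of them satisfies $|f|\le a^\beta$ almost surely and $\|f\|_K^2\le2a^{2\beta-2}$, for its own $a>0$. Then (3) holds with $\mathcal D_0=8$.*

*Proof.* Approximating one summand by zero or by itself bounds its approximation error by $2\min\{a^{2\beta},\alpha a^{2\beta-2}\}\le2\alpha^\beta$. The square root of $\mathcal D(\alpha)$ is subadditive in the target. □

The first example is a standard application of Assouad's method [18].

**Lemma 12.** *Theorem 3(i) holds.*

*Proof.* Let $a=m^{-1/(2\beta+2s)}$, $N=\lfloor a^{-2s}\rfloor$ and $b=a^\beta/8$. In $\mathbb R^N$, give mass $1/2$ to the origin, where $Y=0$. Give mass $1/(2N)$ to each point $v_k=a\sqrt N\mathbf e_k$, where $Y\in\{-1,1\}$ has mean $\varsigma_kb$ with $\varsigma_k\in\{-1,1\}$. Since $\|f^*\|_K=b/a$, Lemma 11 applies. Also $\mathcal N(\alpha)\le N\min\{1,a^2/\alpha\}\le\alpha^{-s}$.

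Two sample distributions that differ in one sign have Kullback–Leibler divergence

$$\frac m{2N}\,b\log\frac{1+b}{1-b}\le3ma^{2s}b^2=\frac3{64}.$$

By Pinsker's inequality, their total variation distance is below $1/6$. Estimate $\varsigma_k$ by the sign of $\hat f(v_k)-\hat f(0)$. Under uniformly random signs, the expected fraction of mistakes is at least $2/5$. Hence, for some sign vector, the fraction of mistakes is at least $1/5$ with probability at least $1/4$. On that event,

$$\mathbf{var}[\hat f-f^*]\ge\frac1{4N}\sum_k\big(\hat f(v_k)-\hat f(0)-\varsigma_kb\big)^2\ge\frac{b^2}{20}.\qquad\square$$

From now on $G(u)=e^{-u}$ and $h\ge3$, so that $\psi(u)=ue^{-u^2/2h^2}$. This function is odd and 1-Lipschitz, and $|\psi|\le h$. It increases on $[-h,h]$, decreases on $[h,\infty)$, and satisfies $\psi(u)\ge u/2$ on $[0,1]$.

**Lemma 13.** *(i) There is a problem in $\mathcal P$ on which $\mathbf{var}[f_{T+1}-f^*]\ge\min\{\nu,1\}^\beta/32$ almost surely.*

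*(ii) If $\nu\le1/4$ and $m$ exceeds an absolute constant, there is a problem in $\mathcal P$ on which $\mathbf{var}[f_{T+1}-f^*]\ge2^{-12}h^{-4}$ with probability at least $1/4$.*

*Proof.* Let $X$ equal $0$ or $a\mathbf e_1$, each with probability $1/2$. Let $\theta\le1/2$ be twice the product of the two empirical frequencies. The iterates have the form $f_t(x)=w_t\,\mathbf e_1\cdot x$ with $w_t\in\mathbb R$.

(i) Take $a^2=\min\{\nu,1\}/2$, $R=a^{\beta-1}$ and $Y=R\,\mathbf e_1\cdot X$. Lemma 11 applies, and

$$w_{t+1}=(1-\eta_t\lambda)w_t+\eta_t\theta a\,\psi(a(R-w_t)).$$

This is a convex combination of $w_t$, $0$ and $R$, so $0\le w_t\le R$. By Lemma 5, $w_{T+1}\le\frac12a^2R\,\tau_T(\lambda)\le R/2$. The error is therefore at least $a^{2\beta}/16$.

(ii) Take $a=1$ and $Y=0$ at the origin. At $\mathbf e_1$, let $Y$ equal $1/2$ with probability $2/3$ and $-1$ otherwise. Then $f^*=0$. Consider the event that $\theta\ge1/4$ and at least two thirds of the labels at $\mathbf e_1$ equal $1/2$. Its probability tends to $1/2$ by the central limit theorem. On this event, the average of $\psi(y_i)$ over the observations at $\mathbf e_1$ is at least

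$$\tfrac23\psi(\tfrac12)-\tfrac13\psi(1)=\tfrac13\big(e^{-1/8h^2}-e^{-1/2h^2}\big)\ge\frac1{16h^2}.$$

Since $\psi$ is 1-Lipschitz, induction gives $w_t\ge0$ and

$$w_{t+1}\ge(1-\eta_t(\lambda+\theta))w_t+\frac{\eta_t\theta}{16h^2}.$$

Lemma 5 yields $w_{T+1}\ge\frac\theta{\theta+\nu}\cdot\frac1{16h^2}\ge\frac1{32h^2}$. The error equals $w_{T+1}^2/4$. □

The remaining two terms come from a noiseless problem on four points. Let $\nu\le1/4$, and choose

$$a_2=\sqrt\nu,\qquad 2a_2\le a_1\le1,\qquad R_k=a_k^{\beta-1},\qquad0<\mu\le1/4.$$

The distribution is as follows.

| input | probability | label |
|---|---|---|
| $v_0=0$ | $1/2-\mu$ | $0$ |
| $v_1=a_1\mathbf e_1$ | $1/4$ | $a_1^\beta$ |
| $v_2=a_2\mathbf e_2$ | $1/4$ | $a_2^\beta$ |
| $v_3=(\mathbf e_1+\mathbf e_2+\mathbf e_3)/2$ | $\mu$ | $0$ |

The target is $f^*(x)=w^*\cdot x$ with $w^*=R_1(\mathbf e_1-\mathbf e_3)+R_2(\mathbf e_2-\mathbf e_3)$. By Lemma 11, this problem belongs to $\mathcal P$. In the argument below, fitting $v_1$ pushes the residual at $v_3$ out of the window, and fitting $v_2$ then pushes it much further.

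Write $f_t(x)=w_t\cdot x$. Comparing the errors at $v_0$ and $v_3$ gives

$$\mathbf{var}[f_t-f^*]\ge\frac\mu4(w_t\cdot v_3)^2.\tag{14}$$

Let $\hat\mu_j$ be the empirical frequency of $v_j$, and let $\Omega$ be the event that $\hat\mu_0,\hat\mu_1,\hat\mu_2\ge1/5$. For $m$ above an absolute constant, Hoeffding's inequality gives $\Pr(\Omega)\ge0.9$. The same bound holds conditionally on $\hat\mu_3=0$.

With residuals $r_j(w)=(w^*-w)\cdot v_j$, algorithm (2) reads $w_{t+1}=\Psi_t(w_t)+\eta_tb_t$, where

$$\begin{aligned}\Psi_t(w)&=(1-\eta_t\lambda)w+\eta_t\sum_{j,k=0}^2\hat\mu_j\hat\mu_k\,\psi\big(r_j(w)-r_k(w)\big)(v_j-v_k),\\ b_t&=2\hat\mu_3\sum_{j=0}^2\hat\mu_j\,\psi\big(r_3(w_t)-r_j(w_t)\big)(v_3-v_j).\end{aligned}$$

We first study the sequence $\bar w_1=0$, $\bar w_{t+1}=\Psi_t(\bar w_t)$, which ignores $v_3$. Call an index $t$ *late* if $S_{t-1}\ge a_1^{-2}$, where $S_0=0$. The index $T+1$ is late because $1/S_T\le\nu\le a_1^2$.

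**Lemma 14.** *On $\Omega$, we have $\bar w_t\cdot v_3\ge R_1/300$ for every late $t\le T+1$, and*

$$\bar w_{T+1}\cdot v_3\ge\frac{R_1}{300}+\frac{R_2}{100}.$$

*Proof.* Write $\bar w_t=(U_t,V_t,0)$ and $r_k=r_k(\bar w_t)$. For $\{k,l\}=\{1,2\}$,

$$r_k(\bar w_{t+1})=r_k+\eta_t\lambda(a_k^\beta-r_k)-2\eta_ta_k^2\hat\mu_k\big[\hat\mu_0\psi(r_k)+\hat\mu_l\psi(r_k-r_l)\big].$$

Since $0<\psi(u)/u\le1$ for $u\neq0$ and $\eta_t(\lambda+2)\le1$, this is a convex combination of $r_k$, $a_k^\beta$, $0$ and $r_l$. By induction, $0\le r_1,r_2\le a_1^\beta\le1$. As $r_1=a_1(R_1-U_t)$, it follows that $U_t\ge0$ and $r_1-r_2\ge-a_1U_t$. Hence $\psi(r_1-r_2)\ge-a_1U_t$, and

$$\begin{aligned}U_{t+1}&\ge(1-\eta_t\lambda)U_t+\eta_ta_1^2\hat\mu_1\big[\hat\mu_0(R_1-U_t)-2\hat\mu_2U_t\big]\\&\ge\big(1-\eta_t(\lambda+a_1^2)\big)U_t+\eta_ta_1^2R_1/25.\end{aligned}$$

Since $\lambda\le a_1^2$, Lemma 5 gives $U_t\ge R_1/75$ for late $t$.

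Next let $W_t=V_t+(a_2/a_1)U_t$. The interaction between $v_1$ and $v_2$ cancels in its update:

$$W_{t+1}=(1-\eta_t\lambda)W_t+2\eta_ta_2\hat\mu_0\big[\hat\mu_1\psi(r_1)+\hat\mu_2\psi(r_2)\big].$$

Thus $W_t\ge0$. Using $\psi(r_2)\ge r_2/2\ge a_2(R_2-W_t)/2$, we obtain

$$W_{t+1}\ge\big(1-\eta_t(\lambda+a_2^2)\big)W_t+\eta_ta_2^2R_2/25.$$

Lemma 5 and $a_2^2=\nu$ give $W_{T+1}\ge R_2/50$. Both assertions now follow from

$$\bar w_t\cdot v_3=\tfrac12W_t+\tfrac12(1-a_2/a_1)U_t\ge\tfrac12W_t+\tfrac14U_t.\qquad\square$$

We now show that the observations at $v_3$ can fail to correct this error, however large the sample is.

**Proposition 15.** *Let $\beta<1$ and $\nu_h=h^{-2/(1-\beta)}$. There is $\Theta_0\ge4$, depending only on $\beta$, with the following property. If $\nu\le\nu_h/\Theta_0$ and $m$ exceeds an absolute constant, then for some noiseless problem in $\mathcal P$, with probability at least $0.8$,*

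$$\mathbf{var}[f_{T+1}-f^*]\ge10^{-7}h^{-\frac{2\beta}{1-\beta}}.$$

*Proof.* Put $\Theta=\nu_h/\nu$ and $M=\sqrt{2\log\Theta}\ge1$. In the four-point problem take

$$a_1^2=(900M)^{-\frac2{1-\beta}}\nu_h,\qquad\mu=\frac{a_1^2}{160},$$

so that $R_1=900Mh$. Choose $\Theta_0$ so large that

$$\Theta^{1-\beta}(900M)^{-\frac2{1-\beta}}\ge4\qquad\text{for all }\Theta\ge\Theta_0.\tag{15}$$

Then $4\nu\le a_1^2\le\nu_h\le1$, as the construction requires. By Markov's inequality, with probability at least $0.8$ we have both $\Omega$ and $\hat\mu_3\le10\mu=a_1^2/16$. On this event we prove by induction that

$$\|w_t-\bar w_t\|\le Mh,\qquad t\le T+1.\tag{16}$$

The case $t=1$ is trivial. Suppose that (16) holds at an index $t\le T$. On the segment joining $\bar w_t$ and $w_t$, the residuals $r_0,r_1,r_2$ lie in $[-1,2]$, because $a_1Mh\le a_1R_1\le1$. Their differences therefore lie in $[-h,h]$, where $0\le\psi'\le1$. On this segment the Jacobian of $\Psi_t$ is $(1-\eta_t\lambda)I-\eta_tH$ with $0\preceq H\preceq J^*J\preceq2I$. Its norm is at most $1-\eta_t\lambda$, and so

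$$\|w_{t+1}-\bar w_{t+1}\|\le(1-\eta_t\lambda)\|w_t-\bar w_t\|+\eta_t\|b_t\|.\tag{17}$$

We always have $\|b_t\|\le4\hat\mu_3h$. If $t$ is late, Lemma 14 and (16) give $w_t\cdot v_3\ge2Mh$. Then $|r_3(w_t)-r_j(w_t)|\ge2Mh-1\ge Mh$ for $j\le2$. Consequently, for late $t$,

$$\|b_t\|\le4\hat\mu_3\psi(Mh)=\frac{4\hat\mu_3Mh}\Theta.$$

The step sizes at indices that are not late sum to at most $a_1^{-2}+\frac12\le2a_1^{-2}$. If (16) holds at all indices up to $t$, we may iterate (17). Using $\tau_t(\lambda)\le2/\nu$, we obtain

$$\|w_{t+1}-\bar w_{t+1}\|\le\frac{8\hat\mu_3h}{a_1^2}+\frac{8\hat\mu_3Mh}{\Theta\nu}\le\frac h2+\frac{Mh}2\le Mh.$$

This proves (16).

Lemma 14 now gives $w_{T+1}\cdot v_3\ge R_2/100$. By (14), the error is at least $a_1^2\nu^{\beta-1}/(640\cdot10^4)$. Finally, (15) says that $a_1^2\nu^{\beta-1}\ge4\nu_h^\beta$. □

*Proof of Theorem 3.* Part (i) is Lemma 12. For part (ii), it suffices to prove the bound for each of the four terms separately, and then to choose the problem belonging to the largest term. Every term is at most one, so Lemma 13(i) settles the case $\nu>1/4$. Assume that $\nu\le1/4$.

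The terms $m^{-\beta/(\beta+s)}$ and $h^{-4}$ follow from Lemma 12 and Lemma 13(ii).

For $\beta<1$, the term $h^{-2\beta/(1-\beta)}=\nu_h^\beta$ follows from Proposition 15 if $\nu\le\nu_h/\Theta_0$, and from Lemma 13(i) otherwise.

For the remaining term, put $\mu=\log(1/\delta)/(4m)\le1/4$. If $\nu\ge\mu$, use Lemma 13(i). Otherwise, take the four-point problem with this $\mu$ and $a_1=1$. The event $\Omega\cap\{\hat\mu_3=0\}$ has probability at least

$$0.9(1-\mu)^m\ge0.9e^{-2\mu m}=0.9\sqrt\delta>\delta.$$

On this event $w_t=\bar w_t$ for all $t$. Lemma 14 and (14) give

$$\mathbf{var}[f_{T+1}-f^*]\ge\frac{\mu\nu^{\beta-1}}{4\cdot10^4}\ge\frac{\mu^\beta}{4\cdot10^4}.$$

This completes the proof. □
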